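\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Fast}{\mathit{Fast}}
\newcommand{\Slow}{\mathit{Slow}}
\begin{document}

\title{B\"uchi automata augmented with Presburger spatial constraints:
classifying the emptiness problem for negation-closed extensions of
cardinal directions on the grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work classifies the emptiness problem of B\"uchi nondeterministic automata over all \emph{grid domains}. Such a concrete domain has $\Z^d$ as its set of objects. Its finitely many predicates, of any arities, are Presburger-definable, are closed under negation, and include the order of each coordinate (for $d=2$, the cardinal directions). We show that there are only two cases. In the first, the domain is a re-encoding of $(\N,<)$ with finitely many colours, and emptiness is \textsc{ExpTime}-complete on trees and \textsc{PSpace}-complete on words. In the second, non-emptiness is $\Sigma^1_1$-complete, already on words. Which case holds can be decided from the formulas defining the predicates. In particular, a translation-invariant grid domain has a decidable emptiness problem exactly when its predicates are Boolean combinations of coordinate comparisons and congruences.

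\medskip\noindent
{\bf Keywords:} B\"uchi automata, Concrete domains, Qualitative spatial constraints, Presburger arithmetic, Emptiness problem, Dichotomy.
\end{abstract}

\section{Introduction}

This work looks for the exact limit of decidability of B\"uchi automata augmented with spatial constraints, when space is the integer grid.

Isli \cite{Isli20} studies such automata for three spatial relation algebras. His earlier report \cite{Isli03} suggests that decidability extends to every concrete domain that is admissible in the sense of \cite{BH91}. Admissibility is not enough, since the successor relation on $\Z$ yields counter machines \cite{CC00,DD07}. What is known is a collection of sufficient conditions. Completion, or patchwork with compactness, gives decidability \cite{BC02,LM07,BR22,DG26}, but excludes the ordered integers. For the latter, a long line of work has established decidability with order, constants and congruences \cite{Cer94,DD07,DG08,ST11,CKL16,LOS20,DQ23}. Undecidability follows from a successor-like relation, the counting mechanism of \cite{DD07}, and is otherwise proved one domain at a time; see \cite{Dem06} for Presburger fragments and \cite{Mic26} for a recent case on strings.

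Our first result closes this gap for the domains on $\Z^d$ with finitely many Presburger-definable predicates that are closed under negation and include the coordinate orders (Theorem~\ref{main}). Such a domain is either \emph{elastic}, that is, a re-encoding of $(\N,<)$ with finitely many colours, or its non-emptiness problem is $\Sigma^1_1$-complete. The elastic case reduces to the procedures cited above. The new part is the converse: within this class, those procedures already cover every decidable domain. Our second result is that elasticity is itself decidable.

The difficulty is that an automaton can only test existential properties. It may be unable to recognise the origin, a residue class, or any one of the inequalities hidden in a predicate. It may even be unable to bound the distance between two distinct points. A counter must therefore remain correct wherever its auxiliary objects are placed.

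Several ingredients have precedents. Bodirsky, Martin and Mottet \cite{BMM18} classify the finite constraint satisfaction problems definable in $(\Z,<)$, without addition. Their use of nonstandard integers, and their alternative between defining a distance and spreading points apart, anticipate Section~\ref{cutting}. The induction on sections in Section~\ref{reducing} recalls Muchnik's criterion \cite{Muc03}. Maximal existential types are a standard tool \cite{Hod93}, and the passage from comparing two lengths to simulating a machine goes back to \cite{HH70}.

\section{Concrete domain}

\begin{definition}[grid domain]\label{grid}
A grid domain is a pair $D=(\Z^d,\Phi)$, with $d\geq1$ and $\Phi$ a finite set of predicates over $\Z^d$, such that:
(1) every predicate is first-order definable in $(\Z,+,<,0,1)$;
(2) $\Phi$ is closed under negation; and
(3) $\Phi$ contains, for each $i\leq d$, the binary predicate $x_i<y_i$.
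\end{definition}

We split objects into their coordinates. There are thus $d$ disjoint copies of $\Z$, the \emph{axes}, whose elements we call \emph{points}. Each variable ranges over one axis, and predicates are relations between points. The positive points and the negative points of an axis form its two \emph{half-axes}.

An \emph{existential formula} is built from the predicates with $\wedge$, $\vee$ and $\exists$, without constants. Negated predicates, order, equality, and $x+n\leq y$ for each fixed $n\in\N$, are all existential.

\begin{definition}[elastic domain]
A \emph{scale} $(a,b)$ gives each half-axis $h$ two positive integers $a_h$ and $b_h$. A point $x\in h$ with $|x|=a_h+nb_h+j$, where $n\geq0$ and $0\leq j<b_h$, has \emph{index} $n$ and \emph{colour} $(h,j)$. Each of the finitely many other points has a colour of its own and no index. $D$ is \emph{elastic} if, for some scale, the truth of each predicate at a tuple depends only on the colours of the entries and on the relations $<$ and $=$ between their indices.
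\end{definition}

\begin{example}
$(\Z,<)$ with finitely many constants and congruences is elastic, and remains so when $x+y<0$ is added. The cardinal directions on $\Z^2$, together with the half-plane $\{(x,y):y<2x\}$ as a unary predicate, are elastic: take $a_h=b_h=1$ on the first axis and $a_h=b_h=2$ on the second.
\end{example}

The \emph{stretch} $\sigma_{a,b}$ moves each $x\in h$ with $|x|\geq a_h$ away from the origin by $b_h$, and fixes the other points.

\begin{lemma}[stretching lemma]\label{stretch}
A scale $(a,b)$ witnesses elasticity iff $\sigma_{a+nb,b}$ preserves all predicates for every $n\in\N$. Elasticity is decidable from the formulas defining the predicates.
\end{lemma}

\begin{proof}
The map $\sigma_{a+nb,b}$ adds $1$ to all indices $\geq n$, so it preserves colours and the order of indices. Two tuples with the same colours and the same order of indices can be sent to a common tuple by compositions of these maps. This proves the equivalence.

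The set of scales $(a,b)$ for which $\sigma_{a,b}$ preserves all predicates is effectively Presburger-definable. Write it as a disjunction of systems, each made of inequalities $A(a,b)\leq c$ and congruences modulo $m$. If one system has a solution with $A(b,0)\leq0$ and all $b_h$ divisible by $m$, then every $(a+nb,b)$ solves it, and $D$ is elastic.

Conversely, if $(a,b)$ witnesses elasticity, so does $(a,mb)$. Along the sequence $(a+nmb,mb)$ every atom has an eventually constant truth value. A tail of the sequence therefore solves a single system, which gives a solution of the above kind. The existence of such a solution is a Presburger sentence.
\end{proof}

\section{B\"uchi automata}

We use the nondeterministic automata of \cite{Isli20}, leaving out the propositional labels, which do not affect emptiness.

\begin{definition}[B\"uchi nondeterministic automaton]
An automaton over $D$ has finite sets $Q$ of states, $K$ of directions and $N_{cF}$ of concrete features, an initial state, a set of accepting states, and a transition function $\delta$. Each $\delta(q)$ is a finite set of pairs $(X,(q_e)_{e\in K})$. Here $q_e\in Q$, and $X$ is a finite set of constraints $P(w_1g_1,\ldots,w_pg_p)$ with $P\in\Phi$, $w_i\in K^*$ and $g_i\in N_{cF}$.

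An input tree is a map $t:K^*\times N_{cF}\to\Z^d$. A run starts at the root in the initial state. At a node $v$ in state $q$ it picks a pair from $\delta(q)$, and it continues at each child $ve$ in state $q_e$. The run is accepting if every branch meets accepting states infinitely often, and $P(t(vw_1,g_1),\ldots,t(vw_p,g_p))$ holds for every constraint picked at any node $v$. When $|K|=1$ we speak of an automaton on words.
\end{definition}

With additional features and transitions, an automaton can store points, copy them from one node to the next, and test any fixed existential formula on them.

We do not use the emptiness procedure of \cite{Isli20}. It identifies the variables of a leaf with those of an earlier node, and so rejects the satisfiable requirement that an object move east forever. We use the following result instead. Consider B\"uchi automata with finitely many integer registers, whose transitions impose, on a node and each of its children, a Boolean combination of atoms $x<y$, $x=y$ and $x=c$ with $c\in\Z$. Their emptiness problem is in \textsc{ExpTime} on trees \cite{DQ23} and in \textsc{PSpace} on words \cite{DG08,ST11}.

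\begin{theorem}\label{upper}
Over an elastic grid domain, emptiness is \textsc{ExpTime}-complete on trees and \textsc{PSpace}-complete on words.
\end{theorem}

\begin{proof}
Let $W$ be the set of suffixes of the direction words occurring in constraints. For each $w\in W$, feature $g$ and axis, keep at node $v$ two registers, holding the colour and the index of that coordinate of $t(vw,g)$. Require colours to be in range and indices to be nonnegative. Require the registers for $ew$ at $v$ to equal those for $w$ at $ve$. By elasticity, each constraint becomes a Boolean combination of atoms, of bounded size. This is a polynomial reduction to the problem just quoted.

For hardness, simulate a polynomial-space Turing machine. Each tape bit is a feature, equal to one of two distinct reference objects. The state and the head position are kept in $Q$. On trees, two directions simulate the universal moves of an alternating machine.
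\end{proof}

\section{Races: simulating a counter machine}

\begin{definition}[race]
A race is a pair of existential formulas $\Fast(q,x,x')$ and $\Slow(q,y,y')$, where $q$ is a tuple of parameters and $x,x',y,y'$ range over one axis, such that:
\begin{enumerate}
\item[(R1)] $\Fast(q,x,x')$ implies $x<x'$;
\item[(R2)] $y\leq x$, $\Fast(q,x,x')$ and $\Slow(q,y,y')$ together imply $y'\leq x'$;
\item[(R3)] for every $n$ there are $q$, a $\Fast$-path $x_0,\ldots,x_n$ and a $\Slow$-path $y_0,\ldots,y_{n+1}$, both with parameters $q$, such that $x_0=y_0$ and $x_n<y_{n+1}$.
\end{enumerate}
\end{definition}

\begin{example}
Add the half-planes $y<2x$ and $y<3x$, and their complements, to the cardinal directions. Doubling all coordinates preserves the predicates, so no existential formula bounds the distance between two distinct points of an axis. There is nevertheless a race. Let $\Fast(x,x')$ be $x<x'\wedge\exists z\,(3x\leq z<2x')$, and let $\Slow(y,y')$ be $\exists z\,(2y'\leq z<3y)$. For (R3), start far from the origin.
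\end{example}

\begin{theorem}\label{lower}
If a grid domain has a race, non-emptiness is $\Sigma^1_1$-complete, on words as on trees. It is undecidable for automata on words all of whose states are accepting.
\end{theorem}

\begin{proof}
An automaton can check that two successive blocks of positions, of lengths $m$ and $n$, satisfy $m=n$. It guesses $q$ and $x_0=y_0$. It makes $m+1$ slow steps during the first block, and one fast step at each position of the second, staying below $y_{m+1}$. By (R2), $y_i\leq x_i$ whenever both are defined. Hence the second block is finite and $n\leq m$. A parallel race with the roles of the blocks exchanged, checked at the end, forces $m\leq n$. If $m=n$, both races can succeed, by (R1) and (R3).

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has an infinite computation that visits its initial instruction infinitely often \cite{AH94}. The automaton guesses a computation as a sequence of configurations, each made of an instruction and two blocks giving the counters in unary. Its states check the initial configuration, the control flow and the zero tests. Each block is compared with the next block of the same counter, skipping one position for an increment or a decrement. At most four comparisons are active at a time, and they use disjoint features. The B\"uchi condition expresses recurrence. With all states accepting, the same construction expresses non-termination.

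For the upper bound, being an accepting run on a given input is an arithmetical property, by K\"onig's lemma.
\end{proof}

\section{A domain with no race: the visible rays}

In this section and the next two, $D$ is a grid domain with no race. We will show that it is elastic.

Fix an $\aleph_1$-saturated elementary extension $M$ of $(\Z,+,<,0,1)$ in which finite tuples of the same type are conjugate under an automorphism. Axes and predicates are now interpreted in $M$. The elements of $\Z$ are called \emph{finite}, the others \emph{infinite}. The quotient $V=M/\Z$ is an ordered vector space over $\Q$. The image $\bar x\in V$ of $x$ is its \emph{shadow}.

\begin{definition}[positive relation]
A relation on $M$ is positive if it is a conjunction of countably many existential formulas.
\end{definition}

For instance, $\bar x<\bar y$ is positive. By saturation, positive relations are closed under countable conjunction, finite disjunction and existential quantification.

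No two positive relations satisfy (R1)--(R3) in $M$. Otherwise, by saturation, finite subconjunctions would satisfy (R1) and (R2). Being weaker, they would also satisfy (R3). These conditions, with (R3) taken for each $n$, are first-order, so they would hold in $\Z$.

A \emph{box} $B$ is a product of closed intervals $[l,u]$ of $M$ with $\bar l<\bar u$, called its sides. Its shadow is $\bar B$, and the interior of $\bar B$ is $B^\circ$. In formulas, a box stands for the endpoints of its sides. A \emph{segment} is an infinite closed interval, bounded or not, of a line $y=\lambda x+\eta$ in $V^2$, where $\lambda\in\Q\setminus\{0\}$ and $\eta\in V$. It is \emph{rising} or \emph{falling} according to the sign of $\lambda$. A \emph{ray} is an unbounded segment starting at the origin.

\begin{definition}[visible family]
Fix two axes, possibly equal. Let $Y_p\subseteq V^2$, for $p$ ranging over the tuples of $M$ of some fixed length, be a union of at most $s$ segments. The bound $s$ and a finite set containing all the slopes must not depend on $p$. The family $(Y_p)$ is visible if ``$B^\circ$ meets $Y_p$'' is a positive relation in $p$ and $B$. A visible set is a visible family with no parameter.
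\end{definition}

We will use three observations.
\begin{enumerate}
\item An automorphism $\alpha$ of $M$ maps $Y_p$ to $Y_{\alpha(p)}$. If $(Y_p)$ and $(Y'_{p'})$ are visible, so is $(Y_p\cup Y'_{p'})$.
\item Consider a finite system of strict inequalities between coordinates of unknown elements of $Y_p$ and shadows of given points. Its solvability is positive: enclose the unknowns in boxes whose interiors meet $Y_p$, and impose the inequalities on the shadows of the sides.
\item The rising segments of a visible family form a visible family. Indeed, $B^\circ$ meets one of them iff it contains $s+1$ elements of $Y_p$ that increase strictly in both coordinates. The same holds for the falling segments.
\end{enumerate}

\begin{definition}[ladder]
An \emph{$N$-antichain} is a sequence of $N$ elements of $V^2$ with strictly increasing abscissae and strictly decreasing ordinates. A set \emph{precedes} another if each of its elements is strictly smaller, in both coordinates, than each element of the other. A \emph{ladder} is a finite sequence of antichains, each preceding the next.
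\end{definition}

\begin{lemma}[ladder lemma]\label{ladder}
In a visible family of rising segments, the ladders of $2$-antichains have length bounded independently of $p$. The same holds for falling segments, with the second axis reversed.
\end{lemma}

\begin{proof}
The two cases are symmetric. Suppose that the first fails. We build positive relations satisfying (R1)--(R3).

\smallskip\noindent{\bf First step: certifying a box.}
Antichains in $Y_p$ have size at most $s$. Let $N\geq2$ be the largest number such that the family contains arbitrarily long ladders of $N$-antichains. A ladder has \emph{type} $(j,n)$ if it consists of $j$ antichains of size $N+1$ and $n$ of size $N$, in any order. By the choice of $N$, there is a largest $j\geq0$ such that type $(j,n)$ occurs in the family for every $n$.

Call $q=(p,B)$ \emph{clean} if, for every $n$, $Y_p$ contains a ladder of type $(j,n)$ each of whose members precedes or follows $\bar B$. This is a positive condition. If $q$ is clean, $Y_p\cap B^\circ$ contains no $(N+1)$-antichain, by maximality of $j$.

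For every $L$ there is a clean $q$ such that $Y_p\cap B^\circ$ contains a ladder of $L$ antichains of size $N$. Indeed, a ladder of type $(j,(j+1)L+n)$ has $L$ consecutive members of size $N$, around which we place $B$, and at least $n$ other members of size $N$. Saturation gives one $q$ for all $n$.

\smallskip\noindent{\bf Second step: the two relations.}
For clean $q$, call an element \emph{top} if it begins an $N$-antichain of $Y_p\cap B^\circ$, and \emph{bottom} if it ends one. Two top elements never form an antichain, since the first could then be put in front of the $N$-antichain of the second. Likewise, two bottom elements never form an antichain. Define:
\begin{itemize}
\item $\Fast(q,x,x')$: $q$ is clean, $x<x'$, and there are a top $u$ and a bottom $v$ with $\bar x<u_1$, $u_2<v_2$ and $v_1<\bar x'$;
\item $\Slow(q,y,y')$: $q$ is clean, and there are a top $u'$ and a bottom $v'$ with $u'_1<\bar y$, $v'_2<u'_2$ and $\bar y'<v'_1$.
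\end{itemize}
Both are positive, and (R1) holds. For (R2), $y\leq x$ gives in turn $u'_1<u_1$, $u'_2\leq u_2$, $v'_2<v_2$, $v'_1\leq v_1$ and $y'<x'$.

\smallskip\noindent{\bf Third step: long paths.}
Given $n$, put $L=2n+5$. By the first step and the pigeonhole principle, some clean $q$ has a ladder $A_0,\ldots,A_L$ of $N$-antichains in $Y_p\cap B^\circ$ whose $i$-th elements lie on one segment, for each $i$. Let $f_i$ be the increasing affine function of that segment.

Let $I$ be the open interval between the abscissae of $A_1$ and those of $A_{L-1}$. Over $I$, the graph of each $f_i$ lies in $Y_p\cap B^\circ$. We have $f_i>f_{i+1}$ at an abscissa of $A_1$ and at one of $A_{L-1}$, hence throughout $I$. For $z\in I$, slightly shifting the elements $(z,f_i(z))$ along their segments produces an antichain. So $(z,f_1(z))$ is top and $(z,f_N(z))$ is bottom.

The affine map $\varphi=f_N^{-1}\circ f_1$ satisfies $\varphi(z)>z$ on $I$. If $z\in I$ is left of $A_i$, then $f_1(z)$ is below all ordinates of $A_{i+1}$, so $\varphi(z)$ is left of $A_{i+2}$. Hence, for $z$ between $A_1$ and $A_2$, the values $z,\varphi(z),\ldots,\varphi^{n+1}(z)$ all lie in $I$.

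Whenever $\bar x$ and $\varphi(\bar x)$ lie in $I$, every $x'$ with $\bar x'>\varphi(\bar x)$ is a fast successor of $x$, and every $x'$ with $\bar x'<\varphi(\bar x)$ is a slow successor. Start both paths at a point of shadow $z$, and follow $\varphi$ with small enough errors. Since $\varphi^n(z)<\varphi^{n+1}(z)$, this gives (R3).
\end{proof}

A \emph{chain} is a finite sequence of boxes whose sides, in each coordinate, have disjoint shadows and occur in increasing or in decreasing order. Being a chain is a positive condition.

\begin{lemma}[chain lemma]\label{chain}
Consider a tree on $\{1,\ldots,k\}$, $k\geq2$, with a finite union of rays $Y_{ij}$ for each edge $ij$. Suppose that a box $B$ contains arbitrarily long chains of boxes $C$ such that $\bar C_i\times\bar C_j$ meets $Y_{ij}$ for every edge. Then $\bar B$ contains a tuple $v$ with nonzero coordinates such that $(v_i,v_j)\in Y_{ij}$ for every edge.
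\end{lemma}

\begin{proof}
From a long chain, discard the at most $k$ boxes having a side whose shadow contains $0$. Among the others, pick $C^{-k},\ldots,C^k$, in order, that meet the same ray for each edge. Let $H_i^e$ be the convex hull of $\bar C_i^{-e}\cup\bar C_i^e$. The ray of an edge $ij$, read in either direction, is a monotone bijection between two half-axes of $V$. It sends an element of $\bar C_i^{\pm(e+1)}$ into $\bar C_j^{\pm(e+1)}$, so it maps $H_i^e$ into $H_j^{e+1}$ for $e<k$. Choose $v_1\in H_1^0$ and propagate along the tree.
\end{proof}

\begin{lemma}[ray lemma]\label{rays}
There are a partition of the half-axes into \emph{bundles} and positive integer weights $w_h$ with the following property. Let $\Lambda$ be the union of the rays $w_h|x|=w_{h'}|y|$, one in each quadrant $h\times h'$ with $h,h'$ in the same bundle. Then, on each pair of axes, $\Lambda$ is visible and contains every member of every visible family.
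\end{lemma}

\begin{proof}
Let $(Y_p)$ be visible.

\smallskip\noindent{\bf Its segments lie on lines through the origin.}
Suppose that a segment of $Y_p$ lies on $y=\lambda x+\eta$ with $\eta\neq0$. Let the tuple $c$ consist of $p$ and of representatives of two distinct elements of the segment. Then $\eta$ belongs to the $\Q$-span of $\bar c$. Choose a linear map $\theta$ from this span to $\Q$ with $\theta(\eta)=1$.

By saturation, there is an infinite $\varepsilon>0$, divisible by every positive integer, such that $n\varepsilon<|\ell(c)|$ for all $n\in\N$ and all integer linear forms $\ell$ with $\ell(c)$ infinite. Put $c'_i=c_i+\theta(\bar c_i)\varepsilon$. This changes no residue, no finite value of a form, and no sign of an infinite value. By quantifier elimination, $c'$ has the type of $c$.

An automorphism sending $c$ to $c'$ yields a segment of some $Y_{p'}$ on the line $y=\lambda x+\eta+\bar\varepsilon$. The two segments lie over a common interval longer than every $n\bar\varepsilon$. So the rising or the falling part of $(Y_p\cup Y_{p'})$ contradicts Lemma~\ref{ladder}.

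\smallskip\noindent{\bf Its union is dense in finitely many rays.}
Suppose $(\bar x,\lambda\bar x)\in Y_p$ with $x$ infinite. By saturation, each open interval of $V$ on the same side of $0$ contains the shadow of an element with the same residues as $x$, hence with the same type. Applying automorphisms, we see that $\bigcup_pY_p$ is dense in the ray through $(\bar x,\lambda\bar x)$. Its closure is thus a finite union of rays. It is a visible set, by quantifying over $p$.

\smallskip\noindent{\bf The rays fit together.}
Call a ray visible if a visible set contains it. A quadrant contains at most one visible ray, because two would carry arbitrarily long ladders, with abscissae growing geometrically in absolute value. So the union $\Lambda$ of all visible rays is visible.

The diagonal rays of an axis are visible, and the inverse of a visible ray is visible. The same holds for composites. Indeed, let $Y_{12}$ and $Y_{23}$ be visible sets, and let $Y_{13}$ be the union of the composites of their rays. By Lemma~\ref{chain}, an open box meets $Y_{13}$ iff it contains $\bar B_1\times\bar B_3$ for some three-dimensional box $B$ with the following property: $B$ contains chains of every length whose members $C$ have $(C_1\times C_2)^\circ$ meeting $Y_{12}$ and $(C_2\times C_3)^\circ$ meeting $Y_{23}$. This condition is positive.

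Being joined by a visible ray is therefore an equivalence relation on half-axes. Its classes are the bundles. The weights are read off the rays leading to one half-axis of each bundle, after clearing denominators.
\end{proof}

\section{A domain with no race: reducing linear to difference constraints}\label{reducing}

By quantifier elimination, write each predicate as a Boolean combination of linear inequalities and of congruences modulo one integer $m$. Put $\mu=m\prod_hw_h$. The \emph{key} of $x\in h$ is $\kappa(x)=w_h|x|$, and $\kappa(0)=0$. A \emph{link formula} has the form
\[x\in h\ \wedge\ y\in h'\ \wedge\ \kappa(x)-\kappa(y)\leq c,\]
with $h,h'$ in the same bundle and $c\in\Z$.

\begin{definition}[plain set]
Two infinite points are in the same \emph{level} if they lie in one bundle and their keys differ by a finite amount. A \emph{cluster} of a tuple $t$ is the nonempty set $A$ of all positions whose entries lie in a given level. The \emph{step} of $A$ increases the keys of these entries by $\mu$ and keeps the other entries. The pair $(t,A)$ is \emph{critical} for $X\subseteq M^k$ if the step changes membership in $X$. The level of $A$ is then a critical level of $X$. The set $X$ is \emph{plain} if it has finitely many critical levels.
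\end{definition}

Boxes are plain. Plainness is preserved by Boolean operations and by adding dummy coordinates.

\begin{lemma}[sliding lemma]\label{slide}
A plain set $X$, definable in $M$ with parameters, is a Boolean combination of link formulas and of formulas in one variable. The latter need no parameters if $X$ has no critical level.
\end{lemma}

\begin{proof}
Let $c_0=0$, and let $c_1,\ldots,c_s$ be keys of points chosen in the critical levels. Consider the countable set consisting of the link formulas, the formulas $x\in h$, the congruences in one variable, and the formulas $\kappa(x)\leq c_i+c$ with $c\in\Z$. By saturation, it suffices to show that two tuples $t,t'$ agreeing on these formulas agree on $X$.

Such tuples have the same finite entries, the same entries in critical levels, and the same clusters. Within each bundle their clusters come in the same order, relative to one another and to the critical levels. Corresponding clusters differ by a common shift of keys, which is a multiple of $\mu$ in $M$.

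Transform $t$ into $t'$ one cluster at a time. First move those that go up, starting with the highest. Then move those that go down, starting with the lowest. A moving cluster never enters a critical level or the level of another cluster. So no step changes membership in $X$. By induction in $M$, neither does the whole move.
\end{proof}

\begin{theorem}\label{coarse}
In a grid domain with no race, every predicate is a Boolean combination of link formulas and of Presburger formulas in one variable.
\end{theorem}

\begin{proof}
A \emph{section} $X_p\subseteq M^k$ is obtained by fixing all but $k$ arguments of a predicate to values $p$ in $M$. We show by induction on $k$ that all sections are plain. This suffices. The critical levels of a predicate then form a finite set invariant under automorphisms. Every level has infinitely many conjugates, so this set is empty and Lemma~\ref{slide} applies.

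The case $k=0$ is trivial. Let $k\geq1$, and fix a predicate and $k$ of its arguments.

\smallskip\noindent{\bf First step: faces.}
List the inequalities $\ell(x)\leq c$ defining $X_p$. Add the inequalities $x_i\leq0$ and $w_hx_i\pm w_{h'}x_j\leq0$, for all $i,j,h,h'$. A \emph{face} is a nonempty set consisting of all $v\in V^k$ with given signs of the values $\ell(v)-\bar c$. For a face $F$, let $U_F\subseteq\Q^k$ be the common kernel of the forms $\ell$ whose sign is zero. Then $F$ is relatively open and convex in an affine space with direction $U_F$. The number of faces is bounded, and the possible spaces $U_F$ are finite in number, independently of $p$.

Let $\bar t\in F$. Every element of $F$ is the shadow of a tuple
\[t'=t+m\textstyle\sum_js_jg_j,\qquad s_j\in M,\quad g_j\in U_F\cap\Z^k.\]
For any such $t'$ with shadow in $F$, and any $z\in\Z^k$, the tuples $t+z$ and $t'+z$ satisfy the same listed inequalities and the same congruences modulo $m$. Also, $t$ and $t'$ have the same clusters. Hence $(t',A)$ is critical whenever $(t,A)$ is.

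Call $F$ \emph{bad} if there is a critical pair $(t,A)$ with $\bar t\in F$ such that the coordinates in $A$ are not constant on $F$. A face that is not bad contributes finitely many critical levels. It therefore suffices to show that no face is bad. We also obtain, for any box $B$:
\begin{enumerate}
\item[(a)] if $B^\circ$ meets a bad face, $X_p\cap B$ is not plain;
\item[(b)] if $\bar B$ meets no bad face, $X_p\cap B$ is plain.
\end{enumerate}

\smallskip\noindent{\bf Second step: bad faces are one-dimensional.}
Let $(t,A)$ witness that $F$ is bad, and let $i\in A$. Suppose that $g\in U_F\cap\Z^k$ has $g_j=0$ and $g_i\neq0$. Then $j\notin A$, since the coordinates of a cluster are proportional on $F$. The tuples $t+msg$, for small infinite $s$, give infinitely many critical levels to the section of $X_p$ defined by $x_j=t_j$. This contradicts the induction hypothesis.

So, on $U_F$, the kernel of each coordinate is contained in the kernel of the $i$-th, which is a hyperplane. All these kernels are then equal, and their intersection is $0$. Thus $U_F$ is spanned by one vector with no zero coordinate.

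\smallskip\noindent{\bf Third step: detecting bad faces.}
Split the coordinates into two nonempty sets $S,S'$. View $X_p\cap B$ as a Boolean matrix, with rows indexed by $B_S$ and columns by $B_{S'}$. Call $B$ \emph{entangled} if, for every split, the matrix has infinitely many distinct rows. This is positive in $p$ and $B$, because $\Phi$ is closed under negation.

If $B^\circ$ meets a bad face, $B$ is entangled. Otherwise some split has finitely many distinct rows, hence finitely many distinct columns. Choose representatives of both. The entry at $(x,y)$ is determined by the entries of $x$ in the representative columns and those of $y$ in the representative rows. So $X_p\cap B$ is a Boolean combination of $B$ and of sections of smaller arity. It is therefore plain, contrary to (a).

Now let $B$ be entangled, with $\bar B$ meeting no bad face. Join $i$ and $j$ when $\bar B_i\times\bar B_j$ meets $\Lambda$. We claim that this graph is connected. Suppose that a split is crossed by no edge. In a link formula across the split, the two keys range over intervals with disjoint shadows. Its truth on $B$ thus depends only on the half-axes of its arguments. By (b) and Lemma~\ref{slide}, $X_p\cap B$ is then a Boolean combination of conditions each involving one side of the split. So it has finitely many rows, a contradiction.

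\smallskip\noindent{\bf Fourth step: there is no bad face.}
Fix $i\neq j$. Let $Y_p$ be the union of $\Lambda$ and of the closures of the projections of the bad faces on coordinates $i,j$. By the second step, these closures are segments. We claim that an open box meets $Y_p$ iff it meets $\Lambda$, or contains $\bar B_i\times\bar B_j$ for some box $B$ that contains chains of entangled boxes of every length.

For the forward direction, place small boxes along a bad face; they are entangled by the third step. For the converse, we are done if the shadow of some box of a chain meets a bad face. If none does, each has a connected graph. One spanning tree then occurs in arbitrarily long subchains. Lemma~\ref{chain} and the closure of $\Lambda$ under composition give $v\in\bar B$ with $(v_i,v_j)\in\Lambda$.

Hence $(Y_p)$ is visible, and $Y_p\subseteq\Lambda$ by Lemma~\ref{rays}. Let $(t,A)$ witness that $F$ is bad. The coordinates are nonconstant on $F$, hence nonzero, and the above applies to all pairs $i,j$. So all entries of $t$ lie in one level, and $A$ contains every position. The step of $A$ therefore adds to $t$ a vector $mg$ with $g\in U_F\cap\Z^k$. By the first step this does not change membership in $X_p$, a contradiction.
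\end{proof}

\section{A domain with no race: cutting the half-axes}\label{cutting}

It remains to remove the dependence of the predicates on bounded differences.

\begin{definition}[presentation]
Take a scale, a partition of the half-axes into bundles, and an integer $\tau\geq1$. The \emph{picture} of a tuple records the colours of its entries, their indices truncated at $\tau$, and the differences of indices within each bundle, truncated to $[-\tau,\tau]$. These data form a \emph{presentation} of $D$ if the truth of each predicate depends only on the picture.
\end{definition}

\begin{theorem}\label{fine}
A grid domain with no race is elastic.
\end{theorem}

\begin{proof}
Theorem~\ref{coarse} gives a presentation. Take $a_h=1$ and $b_h=\mu'/w_h$, with $\mu'$ such that each $b_h$ is a multiple of the periods of the one-variable formulas, and take $\tau$ large.

Fix a presentation with as many bundles as possible. From now on, bundles are those of this presentation. A level is a maximal set of infinite points of one bundle whose indices differ by finite amounts. Write $g\oplus n$ for the point with the colour of $g$ and an index larger by $n$. For $n\in\Z$, applying $g\mapsto g\oplus n$ to one level and fixing all other points is a bijection that preserves pictures. It therefore preserves existential formulas.

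Fix a bundle $\beta$ and a half-axis $h_0$ of $\beta$.

\smallskip\noindent{\bf First step: an embedding with small levels.}
Let $E$ be the countable set made of the finite points and of two levels of $\beta$. Extend the set of existential formulas true of $E$ to a maximal finitely satisfiable set of existential formulas, in variables indexed by $E$. By saturation it is realised by a map $e:E\to M$. This map preserves the predicates, their negations and the order.

No level contains two images of the same colour. Suppose that $x$ and $x+T$ were two such images, with $T>0$ finite. The existential formula $y'\geq y+T+1$ fails at $(x,x+T)$. By maximality, some existential formula $\psi(y,y')$ holds at $(x,x+T)$ and implies $y'\leq y+T$. Shifting the level shows that $\psi$ holds at $(x+nT,x+(n+1)T)$ for every $n$. Then $\psi$ as $\Slow$, and $x'\geq x+T$ as $\Fast$, form a race. So each level contains at most $c$ images, where $c$ is the number of colours.

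One of the two levels in $E$, call it $G$, has the following property: for $g_0\in G\cap h_0$, the points $u_n=e(g_0\oplus n)$ are infinite for all large $n$. Indeed, if this fails for the lower level, its images run through $\Z$ without bound, and the images of the upper level on $h_0$ lie beyond them.

For large $n$, the $u_n$ lie on one half-axis and run monotonically through infinitely many levels of its bundle. Order these levels in the direction of that movement. Let $U_n$ be the union of the levels that come strictly after the level of $u_n$, and no later than the level of some $u_{n'}$. The sets $U_n$ are convex unions of levels. They decrease, and their intersection is empty. Moreover, $u_n\notin U_n$ and $u_{n+c}\in U_n$.

\smallskip\noindent{\bf Second step: a cut.}
For a tuple $t$ over $G$ and the finite points, let $t\oplus n$ shift the entries in $G$. By a diagonal argument, there is an infinite $J\subseteq\N$ such that, as $n$ grows in $J$:
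\begin{itemize}
\item the picture of $e(t\oplus n)$ is eventually constant, for every $t$;
\item the truth of $e(g\oplus n)\in U_n$ is eventually constant, for every $g\in G$.
\end{itemize}
Let $R$ be the set of $g\in G$ for which the latter is eventually true. Then $g_0\notin R$ and $g_0\oplus c\in R$.

On each half-axis, $R$ is a final interval of $G$. Indeed, let $g\in R$, and let $g'\in G$ lie further out on the same half-axis. Take $n\in J$ large and $n'\in J$ much larger. Then $g'\oplus n$ lies between $g\oplus n$ and $g\oplus n'$. The images of these two points have the same colour and lie in $U_n$. So $e(g'\oplus n)\in U_n$.

We now prove:
\begin{quote}
$(*)$ In a tuple $t$ over $G$ and the finite points, raising the indices of the entries in $R$ by a sufficiently large integer changes the truth of no predicate.
\end{quote}
For large $n\leq n'$ in $J$, let $t^{n,n'}$ shift the entries in $R$ by $n'$ and those in $G\setminus R$ by $n$. In both $e(t^{n,n})$ and $e(t^{n,n'})$, the entries coming from $R$ lie in $U_n$, and they have the same picture. The other entries are the same in both tuples and lie outside $U_n$. Since $U_n$ is a convex union of levels, the two tuples have the same picture. Hence $t$, $t^{n,n}$ and $t^{n,n'}$ satisfy the same predicates. This proves $(*)$ for the arbitrarily large amounts $n'-n$, and all sufficiently large amounts give the same picture.

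\smallskip\noindent{\bf Third step: every half-axis of $\beta$ is cut.}
Let $r$ bound the number of point arguments of the predicates, and put $\tau'=(r+2)\tau$. Given at most $r$ finite points, one of the intervals $[j\tau,(j+1)\tau)$, $1\leq j\leq r+1$, contains none of their indices. Take the first such interval, and call the entries of $\beta$ with an index above it \emph{outer}. Moving the outer entries into $G$, by a common shift of indices, does not change the picture.

Suppose that the set $H$ of half-axes of $\beta$ not meeting $R$ is nonempty. It does not contain $h_0$. Split $\beta$ into $H$ and $\beta\setminus H$, and replace $\tau$ by $\tau'$. Consider two tuples of at most $r$ finite points with the same new picture. They have the same entries of index less than $\tau'$, hence the same outer positions. In each tuple, move the outer entries into $G$, so far out that those not on $H$ fall in $R$. Then raise the latter by a large amount. By $(*)$ no truth value changes, and the two resulting tuples have the same old picture. We have thus found a presentation with more bundles, a contradiction.

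The same argument excludes half-axes on which $R$ is all of $G$. This time, move the outer entries so far in, within $G$, that those on the other half-axes fall outside $R$. So $R$ has a first point $\rho_h$ on each half-axis $h$ of $\beta$.

\smallskip\noindent{\bf Fourth step: the scale.}
Let $T$ be at least $\tau$ plus the largest difference between the indices of the $\rho_h$. Raising the entries in $R$ by $T$ already gives the picture obtained for all larger amounts. So $(*)$ holds with the amount $T$, for every tuple.

Lower the indices of the $\rho_h$ by a common amount, to obtain finite points of index at least $\tau'$. Let $a'_h$ be their absolute values. For $n\in\N$, consider the map that moves outwards by $Tb_h$ each $x\in h$ with $h\in\beta$ and $|x|\geq a'_h+nb_h$. It preserves all predicates on the finite points. Indeed, the entries that it moves are outer. Transfer the outer entries to $G$ so that the thresholds fall on the $\rho_h$, and apply $(*)$.

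Do this for every bundle, with a common $T$. Composing the maps of the different bundles shows that $\sigma_{a'+nTb,\,Tb}$ preserves all predicates for every $n$. By Lemma~\ref{stretch}, $D$ is elastic.
\end{proof}

\section{The emptiness problem of a B\"uchi nondeterministic automaton over a grid domain}

\begin{theorem}\label{main}
Let $D$ be a grid domain.
\begin{enumerate}
\item If $D$ is elastic, emptiness is \textsc{ExpTime}-complete on trees and \textsc{PSpace}-complete on words.
\item If $D$ is not elastic, non-emptiness is $\Sigma^1_1$-complete, on words as on trees. It is undecidable even on words with all states accepting.
\end{enumerate}
Which case holds is decidable from the formulas defining the predicates.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{upper}. In the second, $D$ has a race by Theorem~\ref{fine}, and Theorem~\ref{lower} applies. The last statement is Lemma~\ref{stretch}.
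\end{proof}

The first corollary removes the finiteness of $\Phi$.

\begin{corollary}
Let $\Phi$ be a possibly infinite set of predicates satisfying conditions (1)--(3) of Definition~\ref{grid}, and let automata name their predicates by Presburger formulas. Emptiness is decidable for automata over $(\Z^d,\Phi)$ iff every grid domain whose predicates belong to $\Phi$ is elastic.
\end{corollary}

\begin{proof}
One non-elastic grid domain gives undecidability. Otherwise, the predicates of a given automaton, together with the coordinate orders and all negations, form an elastic domain. The proof of Lemma~\ref{stretch} computes a scale for it, and the reduction of Theorem~\ref{upper} is then effective.
\end{proof}

Spatial calculi usually do not depend on the choice of an origin. For them the criterion is simpler.

\begin{corollary}
Let the predicates of a grid domain be invariant under the translations of $\Z^d$. Emptiness is decidable iff every predicate is a Boolean combination of comparisons $x_i<y_i$ and of congruence conditions on coordinates.
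\end{corollary}

\begin{proof}
Such Boolean combinations, with congruences modulo $m$, are elastic for $a_h=1$ and $b_h=m$.

Conversely, let $(a,b)$ witness elasticity, and let $m$ be a common multiple of the $b_h$. Consider a tuple, an axis and a threshold $z$. Translate so that all entries are positive and have an index, $z$ becomes the first point of some index $n$, and the entries on the other axes have indices less than $n$. Apply $\sigma_{a+nb,b}$ repeatedly and translate back. This shows that adding $m$ to the entries $\geq z$ on the chosen axis changes no truth value. Two tuples with the same order type on each axis and the same residues modulo $m$ can be sent to a common tuple by such operations.
\end{proof}

For instance, non-emptiness becomes $\Sigma^1_1$-complete when any one of the following is added, with its negation, to the cardinal directions: a diagonal direction, adjacency of cells, or the comparison of Manhattan distances.

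\begin{corollary}
Over a grid domain, satisfiability of constraint LTL, and of constraint CTL$^*$, is decidable iff the domain is elastic. Over a non-elastic grid domain $D$, concept satisfiability in $\mathcal{ALC}(D)$ with general TBoxes and one functional role is undecidable.
\end{corollary}

\begin{proof}
The accepting runs of an automaton on words can be described by a constraint LTL formula. When all states are accepting, they can be described by a TBox. This gives the lower bounds. In the elastic case, replacing each coordinate by its colour and its index translates formulas into constraint CTL$^*$ over $(\Z,<,=)$ with constants, which is decidable \cite{CKL16,DQ23}.
\end{proof}

\section{Conclusion and future work}

Among the negation-closed Presburger domains that contain the coordinate orders, emptiness is decidable exactly for those that re-encode the ordered natural numbers with finitely many colours, and this property can be tested effectively.

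A natural next question is what happens without closure under negation. Gap-order constraints $x+c\leq y$, used only positively, are decidable on words \cite{BP14}, although $x+2\leq y$ is not elastic. A different criterion is therefore needed there. Grid calculi that cannot compare coordinates are also left open.

\end{document}
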